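\documentclass[a4paper,twoside]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dg}{\,\mathrm{d}\gamma}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\uadh}{U_{h,\rm ad}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\bA}{\mathbf A}
\newcommand{\cW}{\mathcal W}
\newcommand{\LO}{{L^2(\Omega)}}
\newcommand{\LG}{{L^2(\Gamma)}}
\newcommand{\HO}{{H^1(\Omega)}}

\title{Non-coercive Neumann boundary control with large drift:\\ polynomial error bounds and an exponential gap between feedback and open loop}
\author{Claude}
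\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article treats a linear-quadratic Neumann control problem for a convection-diffusion equation on a polygon. The drift is an arbitrary field with $W^{1,\infty}$ norm at most $B$, and the reaction coefficient lies between $0$ and $B$ and has integral at least $e^{-B}$. The norm of the solution operator, on which the available error estimates depend, can be exponentially large in $B$. The standard discretization is shown to approximate the optimal control with a constant and a mesh threshold that are nevertheless polynomial in $B$. The order is at least $1/4$ for arbitrary constant control bounds. If zero lies strictly between the bounds and the reaction coefficient satisfies a non-concentration condition, the optimal order one is reached on convex domains and on suitably graded meshes. Applying the computed control to the true system is a different matter. In an explicit example, every deterministic algorithm that returns a nearly optimal open-loop control needs exponentially many linear measurements of the drift. In contrast, whenever zero lies strictly between the bounds, a boundary feedback law computed on a mesh of polynomial size is admissible and nearly optimal.
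\end{abstract}

\section{Introduction}\label{S1}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, not necessarily convex, with boundary $\Gamma$. We study the problem
\[
\mathrm{(P)}\quad \min_{u\in\uad}J(u):=\frac12\int_\Omega(y_u-y_d)^2\dx+\frac\nu2\int_\Gamma u^2\dx+\int_\Gamma y_u\,g_\varphi\dx .
\]
Here $\nu>0$, $\uad=\{u\in\LG: u_a\le u\le u_b\}$ with constants $-\infty\le u_a<u_b\le+\infty$, and $y_u$ solves
\begin{equation}\label{E:state}
\left\{\begin{array}{rcll}Ay+b\cdot\nabla y+a_0y&=&0&\text{in }\Omega,\\ \partial_{n_A}y&=&u&\text{on }\Gamma.\end{array}\right.
\end{equation}
No relation between $a_0\ge0$ and $\nabla\cdot b$ is imposed, and the streamlines of $b$ are arbitrary. We write $B$ for a bound on the size of $b$ and $a_0$; the precise hypotheses are in Assumption \ref{A:main}.

Our aim is to find out how fine the mesh has to be when $B$ is large. Apel, Mateos and R\"osch 2024 \cite{AMR} discretize (P) with piecewise constant controls and continuous piecewise linear states, and prove $\|\bar u-\bar u_h\|_\LG\le Ch^{s^*}$ for $h<\bar h$. Like the work of Casas, Mateos and R\"osch 2021 \cite{CMR} on distributed controls, their analysis rests on the duality argument of Schatz 1974 \cite{Schatz}. Therefore $C$ and $1/\bar h$ grow with the norm of the solution operator; see \cite[(4.7)]{AMR}. This norm can be as large as $e^{cB}$, so the theory asks for exponentially fine meshes when the equation is far from coercive. Estimates for convection-dominated control problems, such as those of Becker and Vexler 2007 \cite{BV}, assume coercivity. For the non-coercive equation alone, one can gain stability by changing the scheme; see Chainais-Hillairet and Droniou 2011 \cite{CD}, Burman 2013 \cite{Burman}, and Le Bris, Legoll and Madiot 2016 \cite{LLM}. Wang 2026 \cite{Wang} locates the singular parameters of an unmodified Galerkin method for one linear drift. We know of no published error estimate for (P) with subexponential constants that covers general drifts.

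We will see that the exponential can be removed without changing the scheme of \cite{AMR}. There is an absolute exponent $K$ such that the discrete problem is uniquely solvable for $h\le cB^{-K}$, and
\begin{equation}\label{E:intro1}
\|\bar u-\bar u_h\|_\LG\le CB^Kh^\sigma ,
\end{equation}
with $c$ and $C$ independent of $b$, $a_0$ and $B$. One can always take $\sigma=1/4$. Let $s$ be the order of the $H^1(\Omega)$ error for the equation without drift; thus $s=1$ on convex domains and on suitably graded meshes. If $u_a<0<u_b$ and $a_0$ does not concentrate on tiny sets (Assumption \ref{A:thick}), then $\sigma=s$. If moreover there are no bounds, then $\sigma=\min\{1,3s/2\}$, which is the order $s^*$ of \cite{AMR}. The usual proofs pass through the error in the state equation, and that route is closed: there are examples in which \eqref{E:intro1} holds with $\sigma=1$ while the discrete optimal state $\bar y_h$ satisfies
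\begin{equation}\label{E:intro2}
\|y_{\bar u_h}-\bar y_h\|_\LO\ge c\,e^{cB}h^{10}-C .
\end{equation}

In Section \ref{S2} we show that the differential operator has a polynomial condition number between two exponentially weighted spaces (Theorem \ref{T:stab}). The weight is a positive solution $\rho$ of the adjoint equation. Such a function is used in \cite{LLM} to build a modified form that is coercive with respect to $\|\rho^{1/2}\nabla y\|_\LO$. We work with $\|\rho\nabla y\|_\LO$, and only in the analysis. The main step is a weighted version of the level set estimate of Boccardo and Gallou\"et 1989 \cite{BG}. It was motivated by the fact that Markov chains are insensitive to small relative perturbations however ill-conditioned they are; see O'Cinneide 1993 \cite{OC}. Section \ref{S3} contains the corresponding regularity estimates. In Section \ref{S4} we carry out the duality argument in the weighted spaces.

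In Section \ref{S5} we prove \eqref{E:intro1}, which is Theorem \ref{T:main}. When controls of both signs are admissible, we describe control-state pairs by the Robin datum $u+y$. Describing the graph of a system through a stabilizing feedback is a classical idea of robust control; see Vidyasagar 1984 \cite{Vid}. Here the Robin operator can still be exponentially ill-conditioned, but its weight is of polynomial size on $\Gamma$, and that is enough. We also prove, for $u_a<0<u_b$, that a feedback law built from the discrete solution is admissible and nearly optimal for the true system (Theorem \ref{T:feedback}).

Section \ref{S6} contains the example behind \eqref{E:intro2}. There the feedback cannot be dispensed with: no deterministic algorithm that uses subexponentially many linear measurements of $b$ returns a nearly optimal open-loop control (Theorem \ref{T:gap}).

Our results have three limitations. We take $b$ Lipschitz, $a_0$ bounded and $g_\varphi$ piecewise in $H^{1/2}$, whereas \cite{AMR} allows singular data. We do not compute $K$ and do not claim that the orders below one are sharp. Finally, the discrete problems are assumed to be assembled and solved exactly.

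\section{Stability of the state and adjoint state equations in weighted norms}\label{S2}

Let $\Gamma_j$ be the sides of $\Omega$, let $G=\prod_jH^{1/2}(\Gamma_j)$, and let $D(x,r)$ be the disc with center $x$ and radius $r$. The first of the next two assumptions holds throughout. The second is used only where we say so.

\begin{assumption}\label{A:main}
$Ay=-\nabla\cdot(\bA\nabla y)$, where $\bA$ is a symmetric Lipschitz matrix field with $\bA\xi\cdot\xi\ge\Lambda|\xi|^2$ for some $\Lambda>0$. Further, $y_d\in\LO$, $g_\varphi\in G$, and $B\ge2$ is a number such that
\[
\|b\|_{W^{1,\infty}(\Omega)^2}+\|a_0\|_{L^\infty(\Omega)}\le B,\qquad a_0\ge0,\qquad\int_\Omega a_0\dx\ge e^{-B}.
\]
\end{assumption}

\begin{assumption}\label{A:thick}
There is a constant $\Theta$ such that
\[
a_0(x)\le\Theta B^2\|a_0\|_{L^1(\Omega\cap D(x,1/B))}\quad\text{for a.e. }x\in\Omega .
\]
\end{assumption}

For instance, Assumption \ref{A:thick} holds with $\Theta$ independent of $B$ if $a_0$ is comparable to a multiple of the characteristic function of a fixed Lipschitz subdomain.

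The letters $c$ and $C$ denote positive constants that may depend on $\Omega$, $A$, $\nu$, $u_a$, $u_b$, $y_d$, $g_\varphi$, on the mesh family and the exponent $s$ of Section \ref{S4}, and on $\Theta$ when Assumption \ref{A:thick} is in force. They never depend on $b$, $a_0$, $B$ or $h$. \emph{The letter $P$ stands for $CB^K$ with an absolute exponent $K$}, and may change from line to line. A statement holds ``for $h\le1/P$'' if it does so for a suitable such $P$.

We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $\LO$ and $\LG$, and $\|\cdot\|_*$ for the norm of $\HO'$. For $\tau\in\{0,1\}$ define a measure $\gamma$ on $\bar\Omega$ and a bilinear form by
\begin{align*}
\int v\dg&=\int_\Omega a_0v\dx+\tau\int_\Gamma v\dx,\\
\fa_\tau(y,z)&=\int_\Omega\big(\bA\nabla y\cdot\nabla z+(b\cdot\nabla y)z\big)\dx+\int yz\dg .
\end{align*}
The case $\tau=0$ is \eqref{E:state}, and $\tau=1$ is the auxiliary Robin problem. Let $\mathcal A_\tau:\HO\to\HO'$ be the associated operator. Young's inequality gives
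\begin{equation}\label{E:garding}
\|y\|_\HO^2\le C\fa_\tau(y,y)+CB^2\|y\|_\LO^2 .
\end{equation}
If $\fa_\tau(y,z)\le0$ for all $z\ge0$, then $y\le0$. This is the truncation argument of \cite[Lemma 2.6]{AMR}, see also \cite{DV}: it uses only the test functions $(y-k)^+$ with $k>0$, for which the Robin term is nonnegative. By \eqref{E:garding} and the Fredholm alternative, $\mathcal A_\tau$ is an isomorphism. Its inverse preserves positivity, and by duality so does the inverse of its adjoint.

\begin{remark}\label{R:exp}
If $A=-\Delta$ and $b=\nabla V$, then
\begin{equation}\label{E:gradient}
\fa_\tau(y,e^{-V}z)=\int_\Omega e^{-V}\nabla y\cdot\nabla z\dx+\int e^{-V}yz\dg .
\end{equation}
Let $V$ vanish on $\Gamma$ and on the support of $a_0$, and let $V\le-cB$ on a fixed disc. The choice $z=1$ gives $\|\mathcal A_\tau^*e^{-V}\|_*\le CB$. Hence $\|\mathcal A_\tau^{-1}\|$ is exponentially large for both values of $\tau$.
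\end{remark}

We call a positive function $\psi\in C(\bar\Omega)$, which may depend on $b$ and $a_0$, \emph{tempered} if
\[
|\log\psi|\le CB\qquad\text{and}\qquad\psi(x)\le C\psi(x')\ \text{ whenever }|x-x'|\le1/B .
\]
In that case $1/\psi$ is tempered too, and
\begin{equation}\label{E:maxmean}
\max_\Gamma\psi\le CB\int_\Gamma\psi\dx .
\end{equation}
Given $\tau$ and a tempered $\psi$, let $\rho\in\HO$ be the solution of
\begin{equation}\label{E:rho}
\fa_\tau(v,\rho)=(\psi,v)\quad\forall v\in\HO .
\end{equation}

\begin{lemma}\label{L:harnack}
The function $\rho$ is tempered and $\psi\le CB^2\rho$. If $y^1$ solves \eqref{E:state} with $u\equiv1$, then $1+ty^1$ is tempered for every fixed $t\ge0$.
\end{lemma}

\begin{proof}
Both $\rho$ and $y^1$ are nonnegative. Near $\Gamma$ we flatten the boundary by one of finitely many bi-Lipschitz maps. Boundary integrals then take the form
\[
\int\omega(x_1)v(x_1,0)\dx_1=-\int_{x_2>0}\omega(x_1)\partial_{x_2}v\dx
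\]
with a bounded $\omega$. After even reflection, $\rho$ and $y^1$ therefore solve uniformly elliptic interior equations in divergence form whose lower order coefficients are bounded by $CB$. In particular they are continuous. On concentric discs $D_R\subset D_{2R}$ with center $x_0$ and $R=c/B$, the local maximum principle and the weak Harnack inequality \cite[Theorems 8.17 and 8.18]{GT} hold with constants independent of $B$. They give
\[
\sup_{D_R}\rho\le C\big(\inf_{D_R}\rho+R^2\psi(x_0)\big),\qquad\sup_{D_R}y^1\le C\big(\inf_{D_R}y^1+R\big).
\]
Since $\rho$ is a supersolution of the homogeneous equation, we also have $R^{-1}\|\rho\|_{L^2(D_{2R})}\le C\inf_{D_R}\rho$.

The function $v(x)=\rho(x_0+Rx)/(R^2\psi(x_0))$ solves an equation on $D(0,2)$ with coefficients bounded by $C$ and a right-hand side between $c$ and $C$. Let $\chi$ be a fixed cut-off function. Testing with $\chi^2$ and with $\chi^2v$ gives, in $L^2(D(0,2))$,
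\[
c\le\|\chi\nabla v\|+\|v\|,\qquad\|\chi\nabla v\|^2\le C(\|v\|^2+\|v\|).
\]
Hence $\|v\|\ge c$, and so $\inf_{D_R}\rho\ge cR^2\psi(x_0)$. This proves $\psi\le CB^2\rho$. It also shows that $\rho$ and $1+ty^1$ vary by a bounded factor on each $D_R$. Chains of such discs give a factor $C$ over distances $1/B$ and a factor $e^{CB}$ over $\bar\Omega$.

It remains to bound the minima from above. With $v=1$ in \eqref{E:rho},
\begin{equation}\label{E:mass}
\int\rho\dg=\int_\Omega\psi\dx .
\end{equation}
Since $\gamma(\bar\Omega)\ge e^{-B}$, we get $\min\rho\le e^{CB}$. Finally, with the $\rho$ that belongs to $\tau=0$ and $\psi=1$, we have $\int_\Omega y^1\dx=\int_\Gamma\rho\dx\le e^{CB}$.
\end{proof}

Cover $\bar\Omega$ by at most $CB^2$ discs $D(x_i,r_i/2)$, with $x_i\in\bar\Omega$ and $c/B\le r_i\le1/B$, in such a way that the sets $O_i=\Omega\cap D(x_i,r_i)$ have bounded overlap and each is a disc, a half-disc or a sector at a corner. Let $\{\chi_i\}$ be a smooth nonnegative partition of unity on $\bar\Omega$ with $\operatorname{supp}\chi_i\subset D(x_i,3r_i/4)$ and $|D^k\chi_i|\le CB^k$ for $k\le2$. If $y_i$ is the mean of $y$ over $O_i$, the scale invariant Sobolev--Poincar\'e inequality reads
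\begin{equation}\label{E:SP}
\|y-y_i\|_{L^2(O_i)}\le C\|\nabla y\|_{L^1(O_i)} .
\end{equation}
We replace $\rho$ by the smooth weight $w=\sum_i\rho(x_i)\chi_i$. By Lemma \ref{L:harnack},
\begin{equation}\label{E:w}
c\rho\le w\le C\rho,\qquad\psi\le Pw,\qquad|\nabla w|\le CBw,\qquad|D^2w|\le CB^2w .
\end{equation}
Our norms for trial and test functions in $\HO$ are
\[
\|y\|_X=\|w\nabla y\|_\LO+\|\psi y\|_\LO,\qquad\|z\|_Z=\|z/w\|_\HO .
\]
Note that in the first norm the large weight $w$ acts only on the gradient. From \eqref{E:w} we get
\begin{equation}\label{E:compare}
\|y\|_X\le P\|wy\|_\HO,\qquad\text{and}\qquad\|y\|_\HO\le P\|y\|_X\ \text{ if }\psi\ge1 .
\end{equation}
The next lemma collects three elementary tools. The first is the conjugation argument of Combes and Thomas \cite{CT}.

\begin{lemma}\label{L:tools}
\textup{(a)} There is $\kappa=CB^2$ such that $\hat\fa(v,\zeta):=\fa_\tau(v/w,w\zeta)+\kappa(v,\zeta)$ satisfies
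\[
\hat\fa(v,v)\ge c\|v\|_\HO^2,\qquad|\hat\fa(v,\zeta)|\le P\|v\|_\HO\|\zeta\|_\HO .
\]

\noindent\textup{(b)} If $f\in\LO$ or $f\in\LG$, and $k\ge2$, then $\|f\|_*\le Ck\big(\|f\|_{L^1}+e^{-k}\|f\|_{L^2}\big)$.

\smallskip
\noindent\textup{(c)} For $y\in\HO$, the smooth function $y^\sharp=\sum_iy_i\chi_i$ satisfies
\[
\|w(y-y^\sharp)\|_\LO+\|w\nabla y^\sharp\|_{L^\infty(\Omega)}+\|wD^2y^\sharp\|_{L^\infty(\Omega)}\le P\|w\nabla y\|_{L^1(\Omega)} .
\]
\end{lemma}

\begin{proof}
(a) With $\xi=\nabla w/w$ we have $|\xi|\le CB$ and
\[
\fa_\tau(v/w,w\zeta)=\int_\Omega\big(\bA(\nabla v-v\xi)\cdot(\nabla\zeta+\zeta\xi)+b\cdot(\nabla v-v\xi)\zeta\big)\dx+\int v\zeta\dg .
\]
Both claims follow from the inequalities of Cauchy--Schwarz and Young.

(b) In two dimensions $\|\zeta\|_{L^k(\Omega)}+\|\zeta\|_{L^k(\Gamma)}\le Ck\|\zeta\|_\HO$. Moreover,
\[
\|f\|_{L^{k'}}\le\|f\|_{L^1}^{1-2/k}\|f\|_{L^2}^{2/k}\le e^2\big(\|f\|_{L^1}+e^{-k}\|f\|_{L^2}\big).
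\]

(c) The first term is bounded by means of $y-y^\sharp=\sum_i\chi_i(y-y_i)$ and \eqref{E:SP}. On the support of $\chi_j$ we write $D^ky^\sharp=\sum_i(y_i-y_j)D^k\chi_i$ for $k=1,2$. If the supports of $\chi_i$ and $\chi_j$ meet in $\bar\Omega$, then $|O_i\cap O_j|\ge cB^{-2}$, and \eqref{E:SP} gives $|y_i-y_j|\le CB\|\nabla y\|_{L^1(O_i\cup O_j)}$. Since $w$ varies by a bounded factor on $O_i\cup O_j$, the claim follows.
\end{proof}

\begin{theorem}\label{T:stab}
Let $\tau\in\{0,1\}$ and let $\psi$ be tempered. For all $y,z\in\HO$,
\begin{gather}
|\fa_\tau(y,z)|\le P\|y\|_X\|z\|_Z,\label{E:cont}\\
\|y\|_X\le P\sup_{v\ne0}\frac{\fa_\tau(y,v)}{\|v\|_Z},\qquad\|z\|_Z\le P\sup_{v\ne0}\frac{\fa_\tau(v,z)}{\|v\|_X}.\label{E:infsup}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step 1: continuity.} The diffusion and convection terms are bounded by $P\|w\nabla y\|_\LO\|z\|_Z$. To treat the remaining term, put $\zeta=\rho/w$. By \eqref{E:rho} and \eqref{E:w},
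\[
\hat\fa(\zeta,\zeta)=(\psi/w,\zeta)+\kappa\|\zeta\|_\LO^2\le P .
\]
Hence $\|\zeta\|_\HO\le P$ and $\|w^{-1}\nabla\rho\|_\LO\le P$. Taking $v=|y|$ in \eqref{E:rho}, we obtain
\[
\int\rho|y|\dg=(\psi,|y|)-\int_\Omega(\bA\nabla\rho+\rho b)\cdot\nabla|y|\dx\le P\|y\|_X .
\]
So the functions $a_0wy$ on $\Omega$ and $\tau wy$ on $\Gamma$ have $L^1$ norms at most $P\|y\|_X$. Their $L^2$ norms are at most $e^{CB}\|y\|_X$, because $w$ and $\psi$ are tempered. By Lemma \ref{L:tools}(b) with $k=CB$, their norms in $\HO'$ are at most $P\|y\|_X$. Pairing them with $z/w$ gives \eqref{E:cont}.

\smallskip
\emph{Step 2: an $L^1$ estimate.} Let $f\in\LO\setminus\{0\}$ and $y=\mathcal A_\tau^{-1}f$, and put $m=(\rho,|f|)\le C\|wf\|_\LO$. By positivity,
\begin{equation}\label{E:L1}
(\psi,|y|)\le(\psi,\mathcal A_\tau^{-1}|f|)=m .
\end{equation}
Let $\theta\ge0$ be bounded, continuous and integrable on $\mathbb R$, and define $\Phi$ by $\Phi''=\theta$ and $\Phi(0)=\Phi'(0)=0$. We test the equation for $y$ with $\rho\Phi'(y)\in\HO$ and use \eqref{E:rho} with $v=\Phi(y)$. The result is
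\[
\int_\Omega\rho\,\theta(y)\bA\nabla y\cdot\nabla y\dx+(\psi,\Phi(y))+\int\big(y\Phi'(y)-\Phi(y)\big)\rho\dg=(f,\rho\Phi'(y)).
\]
The second and third terms are nonnegative by convexity. Therefore
\[
\Lambda\int_\Omega\rho\,\theta(y)|\nabla y|^2\dx\le m\|\theta\|_{L^1(\mathbb R)} .
\]
Fix $i$, and set $\rho_i=\inf_{O_i}\rho$ and $v=\rho_i(y-y_i)/m$. The choice $\theta(t)=(1+\rho_i|t-y_i|/m)^{-3/2}$ has integral $4m/\rho_i$ and yields
\[
\int_{O_i}(1+|v|)^{-3/2}|\nabla v|^2\dx\le4/\Lambda .
\]
By the Cauchy--Schwarz inequality and \eqref{E:SP},
\[
\|\nabla v\|_{L^1(O_i)}\le C\big\|1+|v|\big\|_{L^{3/2}(O_i)}^{3/4}\le C\big(1+\|\nabla v\|_{L^1(O_i)}\big)^{3/4}.
\]
Thus $\|\nabla v\|_{L^1(O_i)}\le C$, that is, $\rho_i\|\nabla y\|_{L^1(O_i)}\le Cm$. Summation over $i$ gives
\begin{equation}\label{E:W11}
\|w\nabla y\|_{L^1(\Omega)}\le CB^2m .
\end{equation}

\emph{Step 3: from $L^1$ to $L^2$.} By \eqref{E:SP}, $\|y\|_{L^2(O_i)}\le C\|\nabla y\|_{L^1(O_i)}+CB\|y\|_{L^1(O_i)}$. We multiply by $\psi(x_i)$ and sum. Then \eqref{E:L1}, \eqref{E:W11} and $\psi\le Pw$ give $\|\psi y\|_\LO\le Pm$. Now let $v=w(y-y^\sharp)$. Lemma \ref{L:tools}(c) shows that $\|v\|_\LO\le Pm$, and hence also $\|y^\sharp\|_X\le Pm$. With \eqref{E:cont} we find
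\[
c\|v\|_\HO^2\le\hat\fa(v,v)=(wf,v)-\fa_\tau(y^\sharp,wv)+\kappa\|v\|_\LO^2\le P\|wf\|_\LO\|v\|_\HO .
\]
Since $y=y^\sharp+v/w$, it follows from \eqref{E:compare} that
\begin{equation}\label{E:L2data}
\|\mathcal A_\tau^{-1}f\|_X\le P\|wf\|_\LO .
\end{equation}

\emph{Step 4: general data.} Let $y\in\HO$ and let $M$ be the first supremum in \eqref{E:infsup}. By the Lax--Milgram lemma there is $v$ with $\hat\fa(v,\zeta)=\fa_\tau(y,w\zeta)$ for all $\zeta$, and $\|v\|_\HO\le CM$. This equation says that $y=v/w+\mathcal A_\tau^{-1}(\kappa v/w)$. So $\|y\|_X\le PM$ by \eqref{E:compare} and \eqref{E:L2data}. The second inequality in \eqref{E:infsup} follows because the inverses of an isomorphism and of its adjoint have the same norm.
\end{proof}

\section{Regularity of the state and adjoint state in weighted norms}\label{S3}

All the information about the corners will come from the operator $A$ alone. Let $\cW$ be the space of those $v\in\HO$ for which, in the weak sense, $Av\in\LO$ and $\partial_{n_A}v\in G$, with the norm
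\[
\|v\|_\cW=\|v\|_\HO+\|Av\|_\LO+\|\partial_{n_A}v\|_G .
\]
Let $\lambda_j>1/2$ be the leading singular exponent of the Neumann problem for $A$ at the $j$th corner; for the Laplacian it is $\pi$ divided by the angle. By \cite[Theorem 3.4(a)]{AMR}, applied to $A+1$, the space $\cW$ embeds into $H^t(\Omega)$ for some $t>3/2$, and Neumann data in $\LG$ suffice for $H^{5/4}(\Omega)$ regularity. Consequently,
\begin{align}
\|v\|_{H^1(\Gamma)}&\le C\|v\|_\cW,\label{E:H1G}\\
\|v\|_{C(\bar\Omega)}&\le C\big(\|v\|_\HO+\|Av\|_\LO+\|\partial_{n_A}v\|_\LG\big),\label{E:Linf}
\end{align}
whenever the right-hand sides are finite. For $\omega\in\{w,1/w\}$, the product rule and \eqref{E:w} give
\begin{equation}\label{E:product}
\|\omega v\|_\cW\le P\|\omega v\|_\HO+\|\omega Av\|_\LO+\|\omega\,\partial_{n_A}v\|_G .
\end{equation}

The right-hand sides of our adjoint equations have the form
\begin{equation}\label{E:L}
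L(v)=(f,v)+\langle g,v\rangle,\qquad f\in\LO,\quad g\in G .
\end{equation}
We put $[L]=\|f/\psi\|_\LO+\|g\|_G$. Whenever $[L]$ appears, it is understood that either $\psi\ge1$ or $g=0$.

\begin{theorem}\label{T:regadj}
Let $\fa_\tau(v,z)=L(v)$ for all $v\in\HO$. Then
\begin{align}
\|z/w\|_\cW&\le P\big(\|z\|_Z+\|f/w\|_\LO+\|g/w\|_G\big),\label{E:reg1}\\
\|z/w\|_\cW&\le P[L].\label{E:reg2}
\end{align}
\end{theorem}

\begin{proof}
We have $Az=f+\nabla\cdot(bz)-a_0z$ and $\partial_{n_A}z=g-(b\cdot n+\tau)z$, where $b\cdot n$ is Lipschitz on every side. So \eqref{E:reg1} follows from \eqref{E:product}. By \eqref{E:compare} and \eqref{E:infsup},
\begin{equation}\label{E:zZ}
\|z\|_Z\le P\big(\|f/\psi\|_\LO+\|g\|_\LG\big).
\end{equation}
Further, $1/w\le P/\psi$, and $\|1/w\|_{C^1(\bar\Omega)}\le P$ if $\psi\ge1$. This gives \eqref{E:reg2}.
\end{proof}

For $q\in\LG$ let $T_\tau q$ be the solution of $\fa_\tau(T_\tau q,z)=\langle q,z\rangle$ for all $z\in\HO$. By \eqref{E:infsup},
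\begin{equation}\label{E:TX}
\|T_\tau q\|_X\le P\|wq\|_* .
\end{equation}
We abbreviate $S=T_0$, so that $y_u=Su$, and $T=T_1$.

\begin{theorem}\label{T:regstate}
Let $\tau=1$ and $\psi=1$.

\smallskip
\noindent\textup{(a)} The restrictions of $w$ and $1/w$ to $\Gamma$ have Lipschitz norms at most $P$. Moreover,
\[
\|Tq\|_X+\|Tq\|_\HO\le P\|q\|_\LG,\qquad\text{and}\qquad\|Tq\|_\cW\le P\|q\|_G\ \text{ if }q\in G .
\]

\noindent\textup{(b)} If Assumption \ref{A:thick} holds, $q\in G$ and $y=Tq$, then $\|w(y-y^\sharp)\|_\cW\le P\|q\|_G$.
\end{theorem}

\begin{proof}
(a) By \eqref{E:mass}, $\int_\Omega a_0\rho\dx+\int_\Gamma\rho\dx=|\Omega|$. So \eqref{E:maxmean} gives $w\le CB$ on $\Gamma$, and the first claim follows from \eqref{E:w}. The first inequality is then a consequence of \eqref{E:TX} and \eqref{E:compare}. For the second, note that $y=Tq$ satisfies $Ay=-b\cdot\nabla y-a_0y$ and $\partial_{n_A}y=q-y$.

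(b) Since $\rho$ is tempered, Assumption \ref{A:thick} gives $a_0w\le CB^2\int_\Omega a_0\rho\dx\le P$ almost everywhere. For $v=y-y^\sharp$ we have
\[
wAv=-b\cdot w\nabla y-a_0wy-wAy^\sharp,\qquad w\,\partial_{n_A}v=w(q-y)-w\,\partial_{n_A}y^\sharp .
\]
By (a) and Lemma \ref{L:tools}(c), the norms of these functions in $\LO$ and $G$ are at most $P\|q\|_G$, and so is $\|wv\|_\HO$. Now apply \eqref{E:product}.
\end{proof}

\section{Discretization}\label{S4}

We use the shape regular triangulations of \cite[Section 4]{AMR}, with grading parameters $\mu_j\in(0,1]$. Elements at the $j$th corner have diameter comparable to $h^{1/\mu_j}$, elements at a small distance $r$ from it have diameter comparable to $hr^{1-\mu_j}$, and all others have diameter comparable to $h$. There are at most $Ch^{-2}$ elements. Let $Y_h$ be the space of continuous piecewise linear functions and $I_h$ the Lagrange interpolation. Fix $s\in[1/2,1]$ with $s<\lambda_j/\mu_j$ for all $j$. By \cite[Theorem 3.4(c) and Lemma 4.1]{AMR}, applied to $A+1$,
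\begin{equation}\label{E:interp}
\|v-I_hv\|_\HO\le Ch^s\|v\|_\cW\quad\forall v\in\cW .
\end{equation}
In this section $\tau\in\{0,1\}$, $\psi$ is tempered and $h\le1/P$. In particular, $w$ varies by a bounded factor on every element patch.

\begin{lemma}\label{L:approx}
For integers $|j|,|k|\le2$ and $v_h\in Y_h$,
\begin{equation}\label{E:super}
\big\|w^j\big(w^kv_h-I_h(w^kv_h)\big)\big\|_\HO\le Ph\|w^{j+k}v_h\|_\HO .
\end{equation}
For $\omega\in\{w,1/w\}$ and $v\in\cW$,
\begin{equation}\label{E:wapprox}
\inf_{v_h\in Y_h}\|\omega(v-v_h)\|_\HO\le Ph^s\|\omega v\|_\cW .
\end{equation}
\end{lemma}

\begin{proof}
On every element $D^2v_h=0$, so $|D^2(w^kv_h)|\le Pw^k(|v_h|+|\nabla v_h|)$. The local interpolation estimate gives \eqref{E:super}; this is the superapproximation property of \cite{NS}. For \eqref{E:wapprox}, take $\zeta_h=I_h(\omega v)$ and $v_h=I_h(\zeta_h/\omega)$. Then $\omega(v-v_h)=(\omega v-\zeta_h)+\omega(\zeta_h/\omega-v_h)$, and we apply \eqref{E:interp} and \eqref{E:super}.
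\end{proof}

\begin{lemma}\label{L:ritz}
For every $y\in\HO$ there is a unique $R_hy\in Y_h$ such that $e=y-R_hy$ satisfies $\fa_\tau(e,z_h)+\kappa(e,z_h)=0$ for all $z_h\in Y_h$. Moreover,
\[
\|we\|_\HO+h^{-s}\|we\|_\LO\le P\|w\nabla y\|_\LO .
\]
\end{lemma}

\begin{proof}
The condition on $e$ reads $\hat\fa(we,z_h/w)=0$. Given $v_h\in Y_h$, put $z_h=I_h(w^2v_h)$. By \eqref{E:super}, $\|z_h/w-wv_h\|_\HO\le Ph\|wv_h\|_\HO$. For $h\le1/P$, Lemma \ref{L:tools}(a) therefore gives
\[
\hat\fa(wv_h,z_h/w)\ge c\|wv_h\|_\HO\|z_h/w\|_\HO .
\]
This discrete inf-sup condition shows that $R_hy$ is well defined and that $\|we\|_\HO\le P\inf_{v_h}\|w(y-v_h)\|_\HO$. We choose the Cl\'ement interpolant for $v_h$. Its error on an element is controlled by $\nabla y$ on the surrounding patch, so the infimum is at most $P\|w\nabla y\|_\LO$.

Next let $\zeta$ solve $\hat\fa(v,\zeta)=(we,v)$ for all $v\in\HO$, so that $\|\zeta\|_\HO\le C\|we\|_\LO$. The function $z=w\zeta$ solves the adjoint equation with $f=w^2e-\kappa z$ and $g=0$. By \eqref{E:reg1}, $\|z/w\|_\cW\le P\|we\|_\LO$. With $z_h$ from \eqref{E:wapprox},
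\[
\|we\|_\LO^2=\hat\fa\big(we,(z-z_h)/w\big)\le Ph^s\|we\|_\HO\|we\|_\LO .\qedhere
\]
\end{proof}

\begin{theorem}\label{T:galerkin}
For $h\le1/P$ and all $y,z\in\HO$ there are unique $y_h,z_h\in Y_h$ such that
\[
\fa_\tau(y-y_h,v_h)=0=\fa_\tau(v_h,z-z_h)\quad\forall v_h\in Y_h .
\]
They satisfy $\|y_h\|_X\le P\|y\|_X$ and $\|z_h\|_Z\le P\|z\|_Z$.
\end{theorem}

\begin{proof}
Let $\mathcal Kv=\kappa\mathcal A_\tau^{-1}(v-R_hv)$. By \eqref{E:L2data} and Lemma \ref{L:ritz}, $\|\mathcal Kv\|_X\le Ph^s\|v\|_X\le\frac12\|v\|_X$ for $h\le1/P$. So there is $\tilde y$ with $\tilde y+\mathcal K\tilde y=y$ and $\|\tilde y\|_X\le2\|y\|_X$. The function $y_h=R_h\tilde y$ satisfies
\[
\fa_\tau(y_h,v_h)=\fa_\tau(\tilde y,v_h)+\kappa(\tilde y-R_h\tilde y,v_h)=\fa_\tau(\tilde y+\mathcal K\tilde y,v_h)=\fa_\tau(y,v_h).
\]
By Lemma \ref{L:ritz} and \eqref{E:compare}, $\|y_h\|_X\le P\|y\|_X$. Every functional on $Y_h$ has the form $\fa_\tau(y,\cdot)$, so the Galerkin matrix is surjective and hence invertible. Finally,
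\[
\fa_\tau(y,z_h)=\fa_\tau(y_h,z_h)=\fa_\tau(y_h,z)\le P\|y\|_X\|z\|_Z\quad\forall y\in\HO,
\]
and \eqref{E:infsup} gives the bound for $z_h$.
\end{proof}

We write $T_{\tau,h}q$, $S_hq$ and $T_hq$ for the Galerkin approximations of $T_\tau q$, $Sq$ and $Tq$. In the next two corollaries, $L$ and $z$ are as in Theorem \ref{T:regadj} and $z_h$ is the Galerkin approximation of $z$. By the definitions,
\begin{equation}\label{E:duality}
L(T_\tau q-T_{\tau,h}q)=\langle q,z-z_h\rangle\quad\forall q\in\LG .
\end{equation}

\begin{corollary}\label{C:weighted}
We have $\|z-z_h\|_Z\le Ph^s[L]$ and, for $q\in\LG$,
\begin{gather*}
\|T_{\tau,h}q\|_X\le P\|wq\|_*,\qquad|L(T_\tau q-T_{\tau,h}q)|\le Ph^s[L]\,\|wq\|_*,\\
\|\psi(T_\tau q-T_{\tau,h}q)\|_\LO\le Ph^s\|wq\|_* .
\end{gather*}
\end{corollary}

\begin{proof}
The map $z\mapsto z_h$ is a projection onto $Y_h$ of norm at most $P$ with respect to $\|\cdot\|_Z$. Hence $\|z-z_h\|_Z\le P\inf_{v_h}\|z-v_h\|_Z$, and we use \eqref{E:wapprox} and \eqref{E:reg2}. The next two estimates follow from \eqref{E:TX}, Theorem \ref{T:galerkin} and \eqref{E:duality}. For the last one take $f=\psi^2(T_\tau q-T_{\tau,h}q)$ and $g=0$.
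\end{proof}

For the Robin problem with boundary data, the weight drops out of the estimates.

\begin{corollary}\label{C:robin}
Let $\tau=1$, $\psi=1$ and $q\in G$. Then
\begin{align}
\|z\|_{H^{1/2}(\Gamma)}+\|z_h\|_{H^{1/2}(\Gamma)}&\le P\big(\|f\|_\LO+\|g\|_\LG\big),\label{E:R1}\\
\|z\|_{H^1(\Gamma)}+h^{-s}\|z-z_h\|_{H^{1/2}(\Gamma)}&\le P[L],\label{E:R2}\\
\|Tq-T_hq\|_\HO&\le Ph^s\|q\|_G.\label{E:R3}
\end{align}
If Assumption \ref{A:thick} holds, then also
\begin{equation}\label{E:R4}
|L(Tq-T_hq)|=|\langle q,z-z_h\rangle|\le Ph^{2s}[L]\,\|q\|_G .
\end{equation}
\end{corollary}

\begin{proof}
By Theorem \ref{T:regstate}(a), the trace theorem and \eqref{E:H1G}, we have $\|v\|_{H^{1/2}(\Gamma)}\le P\|v\|_Z$ and $\|v\|_{H^1(\Gamma)}\le P\|v/w\|_\cW$. So \eqref{E:R1} follows from \eqref{E:zZ} and Theorem \ref{T:galerkin}, and \eqref{E:R2} from \eqref{E:reg2} and Corollary \ref{C:weighted}.

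Let $y=Tq$ and $r=y-T_hq$. Corollary \ref{C:weighted} gives $\|r\|_\LO\le Ph^s\|q\|_\LG$. By \eqref{E:garding} and Galerkin orthogonality,
\[
\|r\|_\HO^2\le C\fa_1(r,y-I_hy)+CB^2\|r\|_\LO^2 .
\]
With \eqref{E:interp} and $\|y\|_\cW\le P\|q\|_G$, this proves \eqref{E:R3}.

Under Assumption \ref{A:thick}, we approximate $y^\sharp$ by $I_hy^\sharp$ and $y-y^\sharp$ by means of \eqref{E:wapprox}. Lemma \ref{L:tools}(c), Theorem \ref{T:regstate} and \eqref{E:compare} then provide $v_h\in Y_h$ with $\|y-v_h\|_X\le Ph^s\|q\|_G$. Since $\langle q,z-z_h\rangle=\fa_1(y-v_h,z-z_h)$, estimate \eqref{E:R4} follows from \eqref{E:cont} and Corollary \ref{C:weighted}.
\end{proof}

\section{Analysis of the control problem}\label{S5}

Let $\uadh$ consist of the functions in $\uad$ that are constant on each boundary edge, and let $Q_h$ denote averaging over the boundary edges. By Theorem \ref{T:galerkin} with $\tau=0$, the operator $S_h$ is well defined for $h\le1/P$. The discrete problem of \cite{AMR} is
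\[
(\mathrm P_h)\quad\min_{u_h\in\uadh}J_h(u_h):=\frac12\|S_hu_h-y_d\|_\LO^2+\frac\nu2\|u_h\|_\LG^2+\langle g_\varphi,S_hu_h\rangle .
\]
Both (P) and $(\mathrm P_h)$ are strongly convex and have unique solutions $\bar u$ and $\bar u_h$. Put $\bar y=S\bar u$ and $\bar y_h=S_h\bar u_h$, and define $\bar\varphi\in\HO$ and $\bar\varphi_h\in Y_h$ by
\begin{align*}
\fa_0(v,\bar\varphi)&=(\bar y-y_d,v)+\langle g_\varphi,v\rangle&&\forall v\in\HO,\\
\fa_0(v_h,\bar\varphi_h)&=(\bar y_h-y_d,v_h)+\langle g_\varphi,v_h\rangle&&\forall v_h\in Y_h .
\end{align*}
The optimality conditions are
\begin{align}
\langle\bar\varphi+\nu\bar u,u-\bar u\rangle&\ge0\quad\forall u\in\uad,\label{E:VI}\\
\langle\bar\varphi_h+\nu\bar u_h,u_h-\bar u_h\rangle&\ge0\quad\forall u_h\in\uadh.\label{E:VIh}
\end{align}
If $u\in\LG$ and $y=Su$ or $y=S_hu$, then \eqref{E:garding} and Young's inequality give
\begin{gather}
\|y\|_\HO\le P\big(\|y\|_\LO+\|u\|_\LG\big),\label{E:graph}\\
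|(y_d,y)|+|\langle g_\varphi,y\rangle|\le\frac14\|y\|_\LO^2+\frac\nu4\|u\|_\LG^2+P.\label{E:linear}
\end{gather}

We prepare the main theorem with three lemmas. The first two concern the case $u_a<0<u_b$, where we use $\tau=1$ and $\psi=1$. Put $\bar q=\bar u+\bar y|_\Gamma$ and $q_h=\bar u_h+\bar y_h|_\Gamma$, so that $\bar y=T\bar q$ and $\bar y_h=T_hq_h$. Similarly, let
\[
L_1(v)=(\bar y-y_d,v)+\langle g_\varphi+\bar\varphi,v\rangle,\qquad L_2(v)=(\bar y_h-y_d,v)+\langle g_\varphi+\bar\varphi_h,v\rangle .
\]
Let $z_i$ and $z_{i,h}$ be the continuous and discrete solutions of the adjoint Robin problem with right-hand side $L_i$, and let $d_i=z_i-z_{i,h}$. Then $z_1=\bar\varphi$ and $z_{2,h}=\bar\varphi_h$. We will need bounds for the adjoint states only on $\Gamma$.

\begin{lemma}\label{L:bounds}
If $u_a<0<u_b$ and $h\le1/P$, then
\[
\|\bar u\|_{H^1(\Gamma)}+\|\bar u_h\|_\LG+\|\bar y\|_\HO+\|\bar y_h\|_\HO+\|\bar q\|_G+[L_1]+[L_2]\le P .
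\]
\end{lemma}

\begin{proof}
From $J_h(\bar u_h)\le J_h(0)$, \eqref{E:linear} and \eqref{E:graph} we get $\|\bar u_h\|_\LG+\|\bar y_h\|_\HO\le P$. Hence
\[
|\langle\bar\varphi_h,\bar u_h\rangle|=|(\bar y_h-y_d,\bar y_h)+\langle g_\varphi,\bar y_h\rangle|\le P .
\]
Let $\delta=\min\{1,-u_a,u_b\}$. Inserting $u_h=-\delta\operatorname{sign}(Q_h\bar\varphi_h)$ in \eqref{E:VIh}, we obtain $\|Q_h\bar\varphi_h\|_{L^1(\Gamma)}\le P$. Write $M=\|\bar\varphi_h\|_{H^{1/2}(\Gamma)}$. By \eqref{E:R1}, H\"older's inequality and the embedding $H^{1/2}(\Gamma)\hookrightarrow L^4(\Gamma)$,
\[
M\le P\big(1+\|\bar\varphi_h\|_\LG\big)\le P\big(1+\|\bar\varphi_h\|_{L^1(\Gamma)}^{1/3}M^{2/3}\big).
\]
Young's inequality and $\|\bar\varphi_h-Q_h\bar\varphi_h\|_\LG\le Ch^{1/2}M$ yield
\[
M\le P\big(1+\|\bar\varphi_h\|_{L^1(\Gamma)}\big)\le P(1+h^{1/2}M).
\]
Thus $M\le P$ and $[L_2]\le P$ for $h\le1/P$. The same argument without $Q_h$ gives $\|\bar u\|_\LG+\|\bar y\|_\HO+[L_1]\le P$. By \eqref{E:R2}, $\|\bar\varphi\|_{H^1(\Gamma)}\le P$. Since $\bar u$ is the pointwise projection of $-\bar\varphi/\nu$ onto $[u_a,u_b]$, the bounds for $\bar u$ and $\bar q$ follow.
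\end{proof}

Let $e_u=\bar u-\bar u_h$, $e_y=\bar y-\bar y_h$, $e_\varphi=\bar\varphi-\bar\varphi_h$ and $r=T\bar q-T_h\bar q$, and set
\begin{align*}
\mathcal E&=\|e_u\|_\LG+\|e_y\|_\LO,\\
\eta&=h+\|r\|_\LO+\|r\|_\LG+\|d_1\|_\LG+\|d_2\|_\LG .
\end{align*}

\begin{lemma}\label{L:identity}
If $u_a<0<u_b$ and $h\le1/P$, then
\begin{gather}
\|e_y-r\|_\HO\le P(\mathcal E+\eta),\qquad\|\bar\varphi_h-Q_h\bar\varphi_h\|_\LG\le P\eta,\label{E:aux}\\
\mathcal E^2\le C|(L_1-L_2)(r)|+P\eta^2.\label{E:key}
\end{gather}
\end{lemma}

\begin{proof}
We have $e_y-r=T_h(\bar q-q_h)=T_h(e_u+e_y)$. Removing the Robin term from this discrete equation gives $e_y-r=S_h(e_u+r)$. So the first estimate in \eqref{E:aux} is a case of \eqref{E:graph}. The second follows from $\bar\varphi_h=z_2-d_2$ and $\|z_2\|_{H^1(\Gamma)}\le P$.

As usual, we take $u=\bar u_h$ in \eqref{E:VI} and $u_h=Q_h\bar u$ in \eqref{E:VIh}, and add. By the orthogonality of $Q_h$, \eqref{E:aux} and Lemma \ref{L:bounds},
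\begin{equation}\label{E:sumVI}
\nu\|e_u\|_\LG^2+\langle e_\varphi,e_u\rangle\le\langle\bar\varphi_h-Q_h\bar\varphi_h,Q_h\bar u-\bar u\rangle\le P\eta^2 .
\end{equation}
The Robin equations give
\begin{align*}
\langle\bar\varphi,e_u+e_y\rangle&=L_1\big(T_h(e_u+e_y)\big)+\langle d_1,e_u+e_y\rangle=L_1(e_y-r)+\langle d_1,e_u+e_y\rangle,\\
\langle\bar\varphi_h,e_u+e_y\rangle&=L_2\big(T_h(e_u+e_y)\big)=L_2(e_y-r).
\end{align*}
We subtract and use $(L_1-L_2)(e_y)=\|e_y\|_\LO^2+\langle e_\varphi,e_y\rangle$. The term $\langle e_\varphi,e_y\rangle$ cancels, and
\[
\langle e_\varphi,e_u\rangle=\|e_y\|_\LO^2-(L_1-L_2)(r)+\langle d_1,e_u+e_y\rangle .
\]
By \eqref{E:aux}, the last term is at most $P\eta(\mathcal E+\eta)$ in modulus. Substitution into \eqref{E:sumVI} and Young's inequality prove \eqref{E:key}.
\end{proof}

If the admissible controls have one sign, the argument of Lemma \ref{L:bounds} is not available, and for $u_a>0$ even the optimal state can be exponentially large. Positivity takes its place, and here we need nonconstant functions $\psi$.

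\begin{lemma}\label{L:sign}
If $u_a\ge0$ and $h\le1/P$, then
\[
\|\bar u-\bar u_h\|_\LG+\Big\|\frac{\bar y-\bar y_h}{1+|\bar y|}\Big\|_\LO\le Ph^{1/4}.
\]
\end{lemma}

\begin{proof}
We use $\tau=0$. Let $y^0=Su_a\ge0$, $y_h^0=S_hu_a$ and $\psi=1+y^0$. By Lemma \ref{L:harnack}, $\psi$ is tempered. For $v\ge0$ put
\begin{align*}
j(v)=J(u_a+v)-J(u_a)&=\frac12\|Sv\|_\LO^2+\frac\nu2\|v\|_\LG^2\\
&\quad+(y^0-y_d,Sv)+\langle g_\varphi,Sv\rangle+\nu\langle u_a,v\rangle .
\end{align*}
Define $j_h$ in the same way with $S_h$ and $y_h^0$. Let $\bar v=\bar u-u_a$ and $\bar v_h=\bar u_h-u_a$.

\smallskip
\emph{Step 1: the error in $y^0$.} Let $\tilde\rho$ and $\tilde w$ be the weights that belong to the tempered function $1/\psi$. Since $\langle u_a,\tilde\rho\rangle=(1/\psi,y^0)\le|\Omega|$, \eqref{E:maxmean} gives $u_a\tilde w\le CB$ on $\Gamma$. By Corollary \ref{C:weighted},
\begin{equation}\label{E:y0}
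\|(y^0-y_h^0)/\psi\|_\LO\le Ph^s .
\end{equation}

\emph{Step 2: comparison of $j$ and $j_h$.} From now on $\rho$ and $w$ belong to $\psi$. For $v\ge0$ let
\[
N(v)=\langle\rho,v\rangle+\|v\|_\LG=(\psi,Sv)+\|v\|_\LG .
\]
Lemma \ref{L:tools}(b) with $k=CB$ gives $\|wv\|_*\le PN(v)$. Hence, by \eqref{E:TX} and Corollary \ref{C:weighted},
\begin{gather*}
\|\psi Sv\|_\LO+\|\psi S_hv\|_\LO\le PN(v),\\
\|\psi(Sv-S_hv)\|_\LO+|\langle g_\varphi,Sv-S_hv\rangle|\le Ph^sN(v).
\end{gather*}
Together with \eqref{E:y0}, $y^0\le\psi$ and $1\le\psi$, this implies
\begin{align}
|(y^0,Sv)-(y_h^0,S_hv)|&\le Ph^sN(v),\label{E:cross}\\
|j(v)-j_h(v)|&\le Ph^s\big(N(v)+N(v)^2\big).\label{E:jjh}
\end{align}

\emph{Step 3: bounds for the minimizers.} From $j_h(\bar v_h)\le j_h(0)=0$ and \eqref{E:linear},
\[
\frac14\|S_h\bar v_h\|_\LO^2+\frac\nu4\|\bar v_h\|_\LG^2+(y_h^0,S_h\bar v_h)\le P .
\]
By Young's inequality, $(1+y_h^0,S_h\bar v_h)+\|\bar v_h\|_\LG\le P$. Step 2, in particular \eqref{E:cross}, now gives $N(\bar v_h)\le P+Ph^sN(\bar v_h)$. So $N(\bar v_h)\le P$ for $h\le1/P$. In the same way $N(\bar v)\le P$. Since $\rho$ varies by a bounded factor on each edge, $N(Q_h\bar v)\le CN(\bar v)\le P$.

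\smallskip
\emph{Step 4: averaging the control.} Let $L$ be given by \eqref{E:L} with $f=\frac12S(\bar v+Q_h\bar v)+y^0-y_d$ and $g=g_\varphi$, and let $z$ be the corresponding adjoint solution. Then $[L]\le P$, so $\|z/w\|_{H^1(\Gamma)}\le P$ by \eqref{E:reg2} and \eqref{E:H1G}. Integrating the tangential derivative of $z$ along an edge, we find $|z-Q_hz|\le Ph^{1/2}w$ on $\Gamma$. As $Q_h$ preserves integrals and does not increase the $\LG$ norm,
\[
j(Q_h\bar v)-j(\bar v)\le L\big(S(Q_h\bar v-\bar v)\big)=\langle\bar v,Q_hz-z\rangle\le Ph^{1/2}N(\bar v)\le Ph^{1/2}.
\]

\emph{Step 5: conclusion.} By \eqref{E:jjh}, the optimality of $\bar v_h$ and $s\ge1/2$,
\[
j(\bar v_h)\le j_h(\bar v_h)+Ph^s\le j_h(Q_h\bar v)+Ph^s\le j(\bar v)+Ph^{1/2}.
\]
Since $j$ is quadratic, \eqref{E:VI} gives
\[
\frac\nu2\|\bar v_h-\bar v\|_\LG^2+\frac12\|S(\bar v_h-\bar v)\|_\LO^2\le j(\bar v_h)-j(\bar v)\le Ph^{1/2}.
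\]
Finally, $\bar y-\bar y_h=(y^0-y_h^0)+S(\bar v-\bar v_h)+(S-S_h)\bar v_h$ and $1\le\psi\le1+\bar y$. The estimate for the state follows from \eqref{E:y0}, the last inequality and Step 2.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T:main}
Let Assumption \ref{A:main} hold, and let $s\in[1/2,1]$ satisfy $s<\lambda_j/\mu_j$ for all $j$. There are an absolute exponent $K$ and constants $c,C>0$, independent of $b$, $a_0$, $B$ and $h$, with the following properties. For $h\le cB^{-K}$, the discrete state equation and $(\mathrm P_h)$ are uniquely solvable, and the estimates below hold. Where Assumption \ref{A:thick} is used, the constants may depend on $\Theta$.

\smallskip
\noindent\textup{(a)} For arbitrary bounds $u_a<u_b$,
\[
\|\bar u-\bar u_h\|_\LG+\Big\|\frac{\bar y-\bar y_h}{1+|\bar y|}\Big\|_\LO\le CB^Kh^{1/4}.
\]

\noindent\textup{(b)} If $u_a<0<u_b$, then
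\[
\|\bar u-\bar u_h\|_\LG+\|\bar y-\bar y_h\|_\HO\le CB^Kh^\sigma
\]
with $\sigma=s/2$. Under Assumption \ref{A:thick} this holds with $\sigma=s$.

\smallskip
\noindent\textup{(c)} If $\uad=\LG$, then
\[
\|\bar u-\bar u_h\|_\LG+\|\bar y-\bar y_h\|_\LO\le CB^Kh^\sigma
\]
with $\sigma=s$. Under Assumption \ref{A:thick} this holds with $\sigma=\min\{1,3s/2\}$.
\end{theorem}

\begin{proof}
(b) Lemma \ref{L:bounds}, \eqref{E:R2} and \eqref{E:R3} give $\eta+\|r\|_\HO\le Ph^s$. Hence $|(L_1-L_2)(r)|\le Ph^s$. Under Assumption \ref{A:thick}, \eqref{E:R4} improves this to $Ph^{2s}$. In either case \eqref{E:key} yields $\mathcal E\le Ph^\sigma$, and \eqref{E:aux} gives the estimate in $\HO$.

(c) Here $\bar\varphi=-\nu\bar u$ and $Q_h\bar\varphi_h=-\nu\bar u_h$ on $\Gamma$. So $\|e_\varphi\|_\LG\le\nu\mathcal E+P\eta$ by \eqref{E:aux}, and
\[
|(L_1-L_2)(r)|=|(e_y,r)+\langle e_\varphi,r\rangle|\le P(\mathcal E+\eta)\eta .
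\]
By \eqref{E:key}, $\mathcal E\le P\eta\le Ph^s$. Under Assumption \ref{A:thick} we apply \eqref{E:R4} three times: with $q=\bar q$ and $L=(r,\cdot)$, with $q=\bar q$ and $L=\langle r,\cdot\rangle$, and with $q=d_i|_\Gamma$ and $L=L_i$. In view of \eqref{E:R2} and \eqref{E:R3}, this gives
\[
\|r\|_\LO\le Ph^{2s},\qquad\|r\|_\LG^2\le Ph^{3s},\qquad\|d_i\|_\LG^2\le Ph^{3s}.
\]
Therefore $\eta\le P(h+h^{3s/2})$.

(a) If $u_a<0<u_b$, use (b). If $u_a\ge0$, use Lemma \ref{L:sign}. The case $u_b\le0$ is reduced to the latter by changing the signs of $u$, $y_d$ and $g_\varphi$.
\end{proof}

Theorem \ref{T:main} does not say that $J(\bar u_h)$ is close to $J(\bar u)$, and Section \ref{S6} shows that it need not be. The discrete solution should instead be applied through the feedback law
\begin{equation}\label{E:feedback}
u=(1-h^{1/5})(\bar u_h+\bar y_h)-y\quad\text{on }\Gamma,
\end{equation}
where $y$ is the state of the true system \eqref{E:state}.

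\begin{theorem}\label{T:feedback}
Let Assumption \ref{A:main} hold, let $u_a<0<u_b$, and let $h\le cB^{-K}$ with suitable $c$ and absolute $K$. Then the closed-loop system \eqref{E:state}, \eqref{E:feedback} has a unique solution. Its control $u^{\rm fb}$ belongs to $\uad$, and
\[
0\le J(u^{\rm fb})-J(\bar u)\le CB^Kh^{1/5}.
\]
\end{theorem}

\begin{proof}
Put $t=1-h^{1/5}$, $\hat y=Tq_h$ and $\hat u=q_h-\hat y|_\Gamma$. The closed-loop system is the Robin problem with datum $tq_h$. So its state is $t\hat y$, and $u^{\rm fb}=t\hat u$.

The difference $\bar y-\hat y$ equals $T(e_u+e_y)$. By Theorems \ref{T:regstate}(a) and \ref{T:main}(b), its $\HO$ norm is at most $Ph^{1/4}$. By its equation and \eqref{E:Linf}, so is its maximum norm. Next, $\|\bar y\|_\cW\le P\|\bar q\|_G\le P$. Hence \eqref{E:H1G} and \eqref{E:interp} give
\[
\|\bar y-I_h\bar y\|_{L^\infty(\Gamma)}\le Ph^{1/2},\qquad\|I_h\bar y-\bar y_h\|_\HO\le Ph^{1/4}.
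\]
All edges have length at least $ch^C$. The inverse inequality from $L^k(\Gamma)$ to $L^\infty(\Gamma)$ with $k=|\log h|$ therefore gives $\|v_h\|_{L^\infty(\Gamma)}\le C|\log h|\,\|v_h\|_\HO$ on $Y_h$. Altogether, for $h\le1/P$,
\[
\|\hat u-\bar u_h\|_{L^\infty(\Gamma)}=\|\bar y_h-\hat y\|_{L^\infty(\Gamma)}\le P|\log h|\,h^{1/4}\le\delta h^{1/5},
\]
where $\delta=\min\{1,-u_a,u_b\}$. Thus $t\hat u$ is a convex combination of $\bar u_h$ and a function bounded by $\delta$, and so it is admissible. Moreover, $\|t\hat u-\bar u\|_\LG+\|t\hat y-\bar y\|_\HO\le Ph^{1/5}$. With Lemma \ref{L:bounds}, this bounds the difference of the costs.
\end{proof}

\section{An example}\label{S6}

Let $\Omega=(0,1)^2$, $A=-\Delta$, $\nu=1$, $u_b=-u_a=1$ and $g_\varphi=0$. Fix concentric discs $E\Subset E'\Subset\Omega$ and a function $V\in C_c^\infty(E')$ with $V=1$ on $E$. Let $a_0$ be the characteristic function of $E$. Choose $\phi(x)=\phi_1(x_1)\phi_2(x_2)$ with smooth factors taking values in $[0,1]$, where $0\ne\phi_1\in C_c^\infty(0,1)$, and $\phi_2$ equals $1$ near $0$ and has such small support that $\phi=0$ on $E'$ and $\phi_2=0$ near $1$. Then $\partial_n\phi=0$ on $\Gamma$. We set $y_d=-\Delta\phi$ and consider, for $\beta\ge1$, the drifts
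\[
b_U=\nabla(\beta V+U),\qquad U\in C^\infty(\bar\Omega),\quad\|U\|_{C^2(\bar\Omega)}\le1 .
\]
Call this class $\mathcal B_\beta$, and write $S_U$ and $J_U$ for the solution operator and the cost that belong to $b_U$. Assumptions \ref{A:main} and \ref{A:thick} hold on $\mathcal B_\beta$ with $B=C\beta$ and a fixed $\Theta$. So Theorem \ref{T:main}(b) applies with $\sigma=1$. The value $J_U(0)=\frac12\|y_d\|_\LO^2$ is independent of $U$ and $\beta$.

\begin{lemma}\label{L:example}
There are $\varepsilon_0\in(0,1)$ and $c>0$, independent of $\beta$, with the following properties.

\smallskip
\noindent\textup{(a)} $\min_{\uad}J_0\le J_0(0)-2\varepsilon_0$, and $J_0(u)\ge J_0(0)-\langle u,\phi\rangle$ for all $u\in\LG$.

\smallskip
\noindent\textup{(b)} Let $u\in\uad$ satisfy $\langle u,\phi\rangle\ge\varepsilon_0$, and let $\ell_1,\dots,\ell_n$ be linear functionals on the smooth vector fields. Then there is $b_U\in\mathcal B_\beta$ with $\ell_k(b_U)=\ell_k(b_0)$ for all $k$ and
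\[
\|S_Uu\|_\LO\ge c\,e^\beta(n+1)^{-5}.
\]
\end{lemma}

\begin{proof}
(a) Let $U=0$ and $y=S_0u$. Since $\phi=0$ on $E'$, we have $(y,y_d)=(\nabla y,\nabla\phi)=\fa_0(y,\phi)=\langle u,\phi\rangle$. Therefore
\begin{equation}\label{E:J0}
J_0(u)=J_0(0)+\frac12\|S_0u\|_\LO^2+\frac12\|u\|_\LG^2-\langle u,\phi\rangle,
\end{equation}
which proves the second claim. Let $y^*$ solve the homogeneous differential equation with Dirichlet data $\phi$. The maximum principle gives $0\le y^*\le1$. The function $y^*$ is harmonic outside $E'$, and its boundary values are smooth and vanish near the corners. By odd reflection at the corners and boundary estimates on the sides, $u^*=\partial_ny^*$ satisfies $|u^*|\le C$. Clearly $S_0u^*=y^*$. By \eqref{E:gradient} with the potential $\beta V$,
\[
\langle u^*,\phi\rangle=\fa_0(y^*,e^{-\beta V}y^*)\ge\|\nabla y^*\|_{L^2(\Omega\setminus E')}^2\ge c .
\]
The last step uses the trace and Poincar\'e inequalities and the fact that $\phi$ is not constant on $\Gamma$. Now insert $u=tu^*$ with a small fixed $t>0$ in \eqref{E:J0}.

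(b) Identity \eqref{E:gradient} with the potential $\beta V+U$ and $z=1$ shows that, for every $b_U\in\mathcal B_\beta$,
\begin{equation}\label{E:balance}
|\langle u,e^{-U}\rangle|=e^{-\beta}\Big|\int_Ee^{-U}S_Uu\dx\Big|\le Ce^{-\beta}\|S_Uu\|_\LO .
\end{equation}
Fix $\vartheta\in C_c^\infty(0,1)$ with $0\le\vartheta\le1$ and $\int_0^1(1-\vartheta^2)\dx\le\varepsilon_0/4$. For an integer $m$ and $i=0,\dots,m-1$, put
\[
\vartheta_i(x_1)=\vartheta(mx_1-i),\qquad\alpha_i=m\int_0^1\vartheta_i(x_1)^2u(x_1,0)\dx_1\in[-1,1].
\]
Since $|u|\le1$ and $\phi_1$ is Lipschitz,
\[
\varepsilon_0\le\langle u,\phi\rangle\le\frac1m\sum_i\phi_1(i/m)\alpha_i+\frac{\varepsilon_0}4+\frac Cm .
\]
For $m\ge C$ it follows that $\sum_i\alpha_i^+\ge\varepsilon_0m/2$. Hence $I=\{i:\alpha_i\ge\varepsilon_0/4\}$ has at least $\varepsilon_0m/4$ elements. Choose $m\le C(n+1)$ so large that $I$ has more than $n$ elements. Then there is a nonzero function
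\[
U(x)=\sum_{i\in I}t_i\vartheta_i(x_1)\phi_2(x_2)
\]
with $\ell_k(\nabla U)=0$ for all $k$. We normalize it by $\max_i|t_i|=cm^{-2}$ with $c$ small, so that $\|U\|_{C^2(\bar\Omega)}\le1$ and $t_i^2\le\varepsilon_0/16$. The supports of the $\vartheta_i$ are disjoint, and $U$ vanishes on the three sides other than $x_2=0$. Taylor's formula gives
\[
\langle u,e^{U}+e^{-U}-2\rangle\ge\frac1m\sum_{i\in I}(\alpha_it_i^2-t_i^4)\ge cm^{-5}.
\]
Thus the left-hand side of \eqref{E:balance} is at least $cm^{-5}$ for one of the functions $U$, $-U$ and $0$.
\end{proof}

Consider deterministic algorithms that know $\beta$ and all data except the drift. They may evaluate $n$ linear functionals at $b$, each chosen in the light of the previous values, and their computations are unrestricted. Point values, Fourier coefficients and the entries of a Galerkin matrix are such functionals. Part (b) below uses the adversary argument of information-based complexity \cite{TWW}.

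\begin{theorem}\label{T:gap}
The following statements hold for the example of this section, with constants independent of $\beta$.

\smallskip
\noindent\textup{(a)} For every $\varepsilon\in(0,1)$ there is an algorithm with $n\le C(\beta/\varepsilon)^K$ that returns $q\in\LG$ such that, for every $b\in\mathcal B_\beta$, the feedback $u=q-y$ produces an admissible control with $J(u)\le J(\bar u)+\varepsilon$.

\smallskip
\noindent\textup{(b)} If an algorithm returns, for every $b\in\mathcal B_\beta$, a control $u\in\uad$ with $J(u)\le J(\bar u)+\varepsilon_0$, then $n+1\ge ce^{\beta/5}$.

\smallskip
\noindent\textup{(c)} For every $h\le c\beta^{-K}$ there is $b\in\mathcal B_\beta$ such that the solution of $(\mathrm P_h)$ satisfies
\[
\|\bar u-\bar u_h\|_\LG\le C\beta^Kh\qquad\text{and}\qquad\|y_{\bar u_h}-\bar y_h\|_\LO\ge ce^\beta h^{10}-C .
\]
\end{theorem}

\begin{proof}
(a) Problem $(\mathrm P_h)$ depends on $b$ only through the entries of the convection matrix. These are at most $Ch^{-2}$ linear functionals. Apply Theorem \ref{T:feedback}.

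(b) Run the algorithm on $b_0$. Let $\ell_1,\dots,\ell_n$ be the functionals that it evaluates, and let $u$ be its output. By Lemma \ref{L:example}(a), $\langle u,\phi\rangle\ge\varepsilon_0$. For the drift $b_U$ from Lemma \ref{L:example}(b), the algorithm asks the same questions, receives the same answers and returns the same $u$. Hence $J_U(u)\le J_U(0)+\varepsilon_0$, which implies $\|S_Uu\|_\LO\le C$. So $e^\beta(n+1)^{-5}\le C$.

(c) The first estimate holds on all of $\mathcal B_\beta$ by Theorem \ref{T:main}(b). For the drift $b_0$, Lemma \ref{L:example}(a) gives $\langle\bar u,\phi\rangle\ge2\varepsilon_0$, and therefore $\langle\bar u_h,\phi\rangle\ge\varepsilon_0$ for $h\le c\beta^{-K}$. Apply Lemma \ref{L:example}(b) to $u=\bar u_h$ and the entries of the convection matrix. The resulting drift has the same discrete problem as $b_0$, hence the same $\bar u_h$ and $\bar y_h$, and $\|y_{\bar u_h}\|_\LO\ge ce^\beta h^{10}$. Finally, $\|\bar y_h\|_\LO\le2\|y_d\|_\LO$ because $J_h(\bar u_h)\le J_h(0)$.
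\end{proof}

\end{document}
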